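\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Linear optimisation for generated Jacobian equations]
{A linear optimisation for generated Jacobian equations and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the transport problem with a nonlinear constraint $u(x)+\varphi(x,y,v(y))\le0$ is equivalent to a linear optimisation over measures in the variables $(x,y,u,v)$. Here $\varphi$ is continuous and is an increasing bijection of $\R$ in its last variable, and the marginals are probability measures on Polish spaces. Maximisers exist, and all their conditional quantiles are generalised solutions. For a twisted constraint and an absolutely continuous source, the extreme maximisers are exactly the generalised solutions. This corrects and strengthens a theorem of J.~Liu. We also prove a duality formula and give an application to near field reflectors.
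\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In this paper, we give a linear programming formulation of transport problems with the nonlinear constraints considered by Liu \cite{L}. Let $U,V$ be Polish spaces with Borel probability measures $\mu,\nu$, and let $\Pi(\mu,\nu)$ be the set of their couplings. On $Z=U\times V\times\R\times\R$ we are given a constraint function
\[\phi(x,y,t,s)=t+\varphi(x,y,s),\]
and we always assume
\begin{itemize}
\item[($H_0$)] $\varphi$ is continuous, and $\varphi(x,y,\cdot)$ is an increasing bijection of $\R$ for all $x,y$.
\end{itemize}
Define $\varphi^*$ by requiring that $s+\varphi^*(x,y,t)$ have the same sign as $\phi(x,y,t,s)$. It also satisfies ($H_0$).

\begin{definition}
A pair $(u,v)$ of real Borel functions on $U,V$ is \emph{admissible} if
\[\phi(x,y,u(x),v(y))\le0\quad\text{for $\mu\otimes\nu$-a.e. }(x,y).\]
It is a \emph{generalised solution} if, moreover, $\phi(x,y,u(x),v(y))=0$ $\pi$-a.e. for some $\pi\in\Pi(\mu,\nu)$. We call $\pi$ an \emph{optimal plan} of $(u,v)$. Its image $[u,v,\pi]$ under $(x,y)\mapsto(x,y,u(x),v(y))$ is called a \emph{lift} of $(u,v)$. Functions that agree almost everywhere are identified.
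\end{definition}

To pass from plans to mappings we use the twist condition
\begin{itemize}
\item[($H_1$)] $U\subset\R^n$ is open, $\mu$ is absolutely continuous, $\varphi_x$ exists and is continuous, and $(\varphi_x,\varphi)(x,\cdot,\cdot)$ is injective on $V\times\R$ for each $x\in U$.
\end{itemize}
The following facts are of a standard kind and are proved in \S\ref{s2}.

\begin{lemma}\label{map}
Let $(u,v)$ be a generalised solution.
\begin{itemize}
\item[(i)] If $U,V$ are compact, $(u,v)$ has a continuous representative which is a \emph{dual pair}, that is, $u(x)=\inf_y\{-\varphi(x,y,v(y))\}$ and $v(y)=\inf_x\{-\varphi^*(x,y,u(x))\}$.
\item[(ii)] Under ($H_1$), $(u,v)$ has only one optimal plan. It is induced by a Borel mapping $T:U\to V$ with $T_\#\mu=\nu$, called the \emph{optimal mapping}.
\end{itemize}
\end{lemma}

For smooth $\varphi$ with $\varphi_s>0$, and for $\mu=f\,dx$, $\nu=g\,dy$, the relation $T_\#\mu=\nu$ is the weak form of the second boundary value problem for the generated Jacobian equation \cite{T}
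\[\left|\det[D^2u+\varphi_{xx}]\right|=\Big|\det\Big[\varphi_{xy}-\frac{\varphi_{xs}\otimes\varphi_y}{\varphi_s}\Big]\Big|\frac{f}{g\circ T},\qquad T(U)=V.\]
Liu proposed to solve this problem by maximising
\begin{equation}\label{Liu}
I(u,v)=\int_Uuf\,dx+\int_V\varphi(T^{-1}y,y,v(y))g(y)\,dy
\end{equation}
among dual pairs, where $T^{-1}y$ is the point $x$ at which $\phi(x,y,u(x),v(y))=0$. His hypotheses are that $U,V$ are bounded domains, $\varphi\in C^1$, $\varphi_s\ge\theta_0>0$, and $\varphi$ is twisted in both variables. They imply ($H_0$) and ($H_1$). The main theorem \cite[Theorem 1.1]{L} asserts that $I$ has a maximiser, and \cite[Theorem 3.1]{L} that maximisers are solutions. Both assertions need correction: in \S\ref{ss52} we give an example with no maximiser, and another in which no maximiser is a solution.

We keep the integrand $t+\varphi(x,y,s)$ of \eqref{Liu}, but replace the values $u(x),v(y)$ by probability measures $\alpha_x,\beta_y$ on $\R$. Let $\cK$ be the set of pairs $\omega=(\alpha,\beta)$ of measures $\alpha=\mu(dx)\alpha_x(dt)$ on $U\times\R$ and $\beta=\nu(dy)\beta_y(ds)$ on $V\times\R$ such that, for $\mu\otimes\nu$-a.e. $(x,y)$,
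\begin{equation}\label{con}
\beta_y\big([s,\infty)\big)\le\alpha_x\big((-\infty,-\varphi(x,y,s)]\big)\qquad\forall\,s\in\R.
\end{equation}
Since $\mu,\nu$ are fixed, these inequalities are linear in $\omega$, whatever $\varphi$ may be. Let $\cF$ be the set of probability measures $\gamma$ on $\{\phi\le0\}\subset Z$ whose $(x,t)$- and $(y,s)$-marginals $\alpha,\beta$ form a pair in $\cK$. We study the linear optimisation problem
\begin{equation}\label{LP}
\text{maximise }\ \cI(\gamma)=\int_Z\big(t+\varphi(x,y,s)\big)\,d\gamma\ \text{ over }\gamma\in\cF.
\end{equation}
For $0<\lambda<1$, the \emph{quantile pair} of $\omega$, or of $\gamma$, is
\[u_\lambda(x)=\min\{t:\alpha_x((-\infty,t])\ge\lambda\},\qquad v_\lambda(y)=\max\{s:\beta_y([s,\infty))\ge\lambda\}.\]
Our main result says that the relaxation \eqref{LP} creates no spurious maximisers.

\begin{theorem}\label{main}
Assume ($H_0$).
\begin{itemize}
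\item[(i)] The maximum in \eqref{LP} is attained and equals $0$. More precisely, every lift of a generalised solution is a maximiser, and for each $m\in(-1,1)$ there is a generalised solution with $\int\tanh u\,d\mu=m$.
\item[(ii)] If $\gamma$ is any maximiser, then $(u_\lambda,v_\lambda)$ is a generalised solution for every $\lambda\in(0,1)$, and
\begin{equation}\label{dec}
\gamma=\int_0^1[u_\lambda,v_\lambda,\pi_\lambda]\,d\lambda
\end{equation}
for a measurable family of optimal plans $\pi_\lambda$.
\item[(iii)] If ($H_1$) also holds, lifting is a bijection from the generalised solutions onto the extreme points of the set of maximisers. Each extreme maximiser is thus induced by a measure preserving mapping, determined almost everywhere.
\end{itemize}
\end{theorem}

The plans can be eliminated, leaving a concave problem on $\cK$. For $\omega\in\cK$ put
\begin{align*}
L(\omega;u,v)&=\int\sgn(t-u(x))\,d\alpha+\int\sgn(s-v(y))\,d\beta,\\
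J(\omega)&=\inf\{L(\omega;u,v):(u,v)\text{ admissible}\},
\end{align*}
where $\sgn0=0$. As an infimum of linear functionals, $J$ is concave. We measure the failure of an admissible pair to be a solution by
\[E(u,v)=\inf_{\pi\in\Pi(\mu,\nu)}\int\min\{1,|\phi(x,y,u(x),v(y))|\}\,d\pi.\]

\begin{theorem}\label{dual}
Assume ($H_0$) and let $\omega=(\alpha,\beta)\in\cK$. Then
\begin{equation}\label{gap}
J(\omega)=-2\min_{\gamma\in\Pi(\alpha,\beta)}\gamma(\{\phi<0\}).
\end{equation}
We have $\max_{\cK}J=0$, and $\omega$ is a maximiser if and only if all its quantile pairs are generalised solutions. If $\alpha$ is concentrated on $U\times[t_0,t_0+R]$, where $R>0$, then
\begin{equation}\label{root}
\int_0^1E(u_\lambda,v_\lambda)\,d\lambda\le\sqrt{2(1+R)|J(\omega)|}.
\end{equation}
The exponent $1/2$ is optimal among estimates whose constant depends only on $R$.
\end{theorem}

In particular, an admissible pair $(u,v)$ is a generalised solution if and only if
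\begin{equation}\label{vote}
\int_U\sgn(u-u')\,d\mu+\int_V\sgn(v-v')\,d\nu\ge0\quad\text{for all admissible }(u',v').
\end{equation}
With the symbols $\sgn$ deleted, this would be Kantorovich's criterion. Unlike the duality in \cite[Theorem 1.2]{L}, Theorem \ref{dual} needs no convexity of $\varphi$. Nor can \eqref{LP} be replaced by a Kantorovich problem on $U\times V$. For $C^2$ twisted constraints with $\varphi_s>0$ on bounded domains of dimension $n\ge2$, Theorem \ref{rigid} shows that one continuous cost serves for all positive densities only if the constraint is an optimal transport constraint in other variables.

When $\varphi=s-c(x,y)$, the linear theory is that of Kantorovich \cite{V}. It covers the far field reflector \cite{GlO,W}, but not the near field reflector \cite{KW,GK}; see also \cite{M} for a recent obstruction in optical design. For general $\varphi$ the semi-discrete mass map has a non-symmetric differential, and so is not a gradient \cite{GMT}. A nonlinear functional for near field reflectors was examined by Graf and Oliker \cite{GO}, who found that the Monge--Kantorovich optimality property can break down. For finite spaces and $\varphi$ affine in $s$, Galichon and Jacquet \cite{GJ} reduce the problem to a nonzero-sum game. To our knowledge, no exact linear formulation of general generated Jacobian equations was available. The existence of solutions, on the other hand, is known in many settings \cite{KO,T,NS,GrK}. In particular, N\"oldeke and Samuelson \cite{NS} prove it under ($H_0$) on compact metric spaces. The new content of Theorem \ref{main} lies in (ii) and (iii).

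The closest precedent is the description of finite stable marriages by linear inequalities, due to Vande Vate \cite{VV} and Rothblum \cite{R}. Our argument in \S\ref{s3} is a continuous counterpart of the complementary slackness of Roth, Rothblum and Vande Vate \cite{RRV} and of the rounding of Teo and Sethuraman \cite{TS}. The necessity of \eqref{vote} corresponds to G\"ardenfors' observation \cite{G} that a stable marriage cannot be outvoted. The idea of adding a level variable to an order preserving problem was suggested by Brenier's treatment of scalar conservation laws \cite{B}.

The paper is arranged as follows. Maximisers are constructed in \S\ref{s2} and decomposed into generalised solutions in \S\ref{s3}. Theorem \ref{dual} is proved in \S\ref{s4}. In \S\ref{s5} we discuss optimal transportation, the functional \eqref{Liu} and the near field reflector.

\section{Existence of maximisers}\label{s2}

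Write $A(x,t)=\alpha_x((-\infty,t])$ and $B(y,s)=\beta_y([s,\infty))$. Then
\begin{equation}\label{quant}
u_\lambda(x)\le t\iff\lambda\le A(x,t),\qquad v_\lambda(y)\ge s\iff\lambda\le B(y,s).
\end{equation}
Thus $u_\lambda(x)$ and $v_\lambda(y)$ are jointly Borel and left continuous in $\lambda$. The first is nondecreasing and the second nonincreasing in $\lambda$, and they push $d\lambda$ forward to $\alpha_x$ and $\beta_y$.

To a pair of functions we associate $\omega[u,v]=((\mathrm{id},u)_\#\mu,(\mathrm{id},v)_\#\nu)$. Denote it by $(\alpha,\beta)$. Then $(u,v)$ is admissible if and only if the open set $\{\phi>0\}$ is $\alpha\otimes\beta$-null, that is,
\begin{equation}\label{spt}
\phi(x,y,t,s)\le0\qquad\forall\,(x,t)\in\spt\alpha,\ (y,s)\in\spt\beta.
\end{equation}

\begin{lemma}\label{full}
Let $\omega=(\mu(dx)\alpha_x(dt),\nu(dy)\beta_y(ds))$. Then $\omega\in\cK$ if and only if all its quantile pairs are admissible. In that case there are Borel sets $U_0,V_0$ of full measure such that every $(x,y)\in U_0\times V_0$ satisfies \eqref{con} and
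\begin{equation}\label{all}
\phi(x,y,u_\lambda(x),v_\lambda(y))\le0\qquad\forall\,\lambda\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $(x,y)$. Taking $s=v_\lambda(y)$ in \eqref{con} and using \eqref{quant}, we get \eqref{all}. Conversely, assume \eqref{all} and let $\lambda\le B(y,s)$. Then $v_\lambda(y)\ge s$, so $u_\lambda(x)\le-\varphi(x,y,s)$ and $\lambda\le A(x,-\varphi(x,y,s))$. Hence \eqref{con} and \eqref{all} are equivalent at each point.

Suppose now that all quantile pairs are admissible. By \eqref{spt}, for each rational $\lambda$ the inequality in \eqref{all} holds on a product of sets of full measure. We intersect these sets and use the left continuity in $\lambda$.
\end{proof}

In particular, $\omega[u,v]\in\cK$ for an admissible pair, and then $\phi(x,y,u,v)\le0$ almost everywhere for \emph{every} coupling of $\mu$ and $\nu$.

\begin{lemma}\label{lift}
Let $\gamma$ be a probability measure on $Z$ with $x$- and $y$-marginals $\mu,\nu$, and with $(x,t)$- and $(y,s)$-marginals $\alpha,\beta$. Then $\gamma$ is a lift of a generalised solution if and only if
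\begin{equation}\label{closed}
\gamma(\{\phi\ne0\})=0\quad\text{and}\quad(\alpha\otimes\beta)(\{\phi>0\})=0.
\end{equation}
\end{lemma}

\begin{proof}
Necessity is clear. Given \eqref{closed}, define the upper semicontinuous functions
\begin{equation}\label{env}
u(x)=\inf_{(y,s)\in\spt\beta}\{-\varphi(x,y,s)\},\qquad v(y)=\inf_{(x,t)\in\spt\alpha}\{-\varphi^*(x,y,t)\}.
\end{equation}
At a point of $\spt\gamma$ we have $\phi=0$, $(x,t)\in\spt\alpha$ and $(y,s)\in\spt\beta$. So $t=u(x)$ and $s=v(y)$ there, by \eqref{spt}. Hence $u,v$ are finite almost everywhere and $\gamma=[u,v,\pi]$, with $\pi$ the $(x,y)$-marginal. The pair is admissible by \eqref{closed}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{map}]
Let $(\alpha,\beta)=\omega[u,v]$ and let $\gamma$ be a lift of $(u,v)$.

(i) By \eqref{spt} and compactness, $t$ is bounded above on $\spt\alpha$, and $s$ on $\spt\beta$. Since $\phi=0$ $\gamma$-a.e., they are also bounded below. So the representative $u$ in \eqref{env} is continuous, and so is $\bar v(y)=\min_x\{-\varphi^*(x,y,u(x))\}$. We have $\phi(x,y,u,\bar v)\le0$ everywhere, and $\bar v(y)\ge s$ for $(y,s)\in\spt\beta$. These two facts give $u\le\min_y\{-\varphi(\cdot,y,\bar v(y))\}\le u$, and also $\bar v(y)=s$ on $\spt\gamma$. Thus $(u,\bar v)$ is the required representative.

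(ii) Take increasing nonempty compact sets $D_k\subset\spt\beta$ with $\beta(D_k)\to1$. The functions $w_k(x)=\min_{(y,s)\in D_k}\{-\varphi(x,y,s)\}$ are locally Lipschitz. So for $\mu$-a.e. $x$, all $w_k$ are differentiable at $x$ and, by \eqref{spt}, $w_k(x)\ge u(x)$.

Fix such an $x$, and suppose $(y,s)\in D_k$ and $u(x)+\varphi(x,y,s)=0$. The nonpositive function $w_k+\varphi(\cdot,y,s)$ then vanishes at $x$, whence
\[(\varphi_x,\varphi)(x,y,s)=-(Dw_k(x),u(x)).\]
By ($H_1$), at most one such $(y,s)$ lies in $\bigcup_kD_k$. Since $(y,v(y))\in\bigcup_kD_k$ for $\nu$-a.e. $y$, all optimal plans of $(u,v)$ are concentrated on one graph. Disintegrating them with respect to $x$ gives the assertion.
\end{proof}

\begin{lemma}\label{cpt}
Let $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly. Let $\gamma_k$ be lifts of generalised solutions for $(\mu_k,\nu_k)$ with $\int\tanh t\,d\gamma_k=m\in(-1,1)$. Then a subsequence converges weakly to a lift of a generalised solution for $(\mu,\nu)$ with $\int\tanh u\,d\mu=m$.
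\end{lemma}

\begin{proof}
The sets in \eqref{closed} are open, so \eqref{closed} passes to weak limits. It suffices to prove tightness. Choose $R$ with $2\delta:=\tanh R-|m|>0$. Then $\{t\ge-R\}$ and $\{t\le R\}$ both have $\gamma_k$-measure at least $\delta$.

For $0<\eta<\delta$, choose compact sets $U',V'$ such that $S_k=\spt\gamma_k\cap(U'\times V'\times\R^2)$ has $\gamma_k$-measure at least $1-\eta$ for all $k$. Then $S_k$ contains points $(x_i,y_i,t_i,s_i)$, $i=1,2$, with $t_1\ge-R$ and $t_2\le R$. Hence $s_2\ge-\varphi^*(x_2,y_2,R)\ge-C$, with $C$ independent of $k$. By \eqref{spt}, every point of $S_k$ satisfies
\[s\le-\varphi^*(x_1,y,-R),\qquad t\le-\varphi(x,y_2,-C).\]
So $s,t$ are bounded above on $S_k$, uniformly in $k$. As $\phi=0$ on $S_k$, they are uniformly bounded below too.
\end{proof}

The construction below combines the Perron-type method of \cite{KO} with a logit smoothing, as in \cite{GKW}.

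\begin{proof}[Proof of Theorem \ref{main}(i)]
We have $\cI\le0$ on $\cF$, while lifts belong to $\cF$ and have $\cI=0$. It remains to construct solutions. By Lemma \ref{cpt} we may assume that $U,V$ are finite and that all their points have positive mass. For $0<\varepsilon\le1$ and $u\in\R^U$ put
\[\pi^u(x,y)=\nu(y)\frac{e^{\varphi^*(x,y,u(x))/\varepsilon}}{\sum_{x'}e^{\varphi^*(x',y,u(x'))/\varepsilon}},\qquad M_x(u)=\sum_y\pi^u(x,y).\]
Then $\sum_xM_x=1$, and $M_x$ decreases in $u(x')$ for $x'\ne x$. If $M_x(u)\ge\mu(x)$, there is $y$ such that $\varphi^*(x',y,u(x'))\le\varphi^*(x,y,u(x))+|\log\mu(x)|$ for all $x'$. Hence there is an increasing bijection $\Theta$ of $\R$, independent of $\varepsilon$, such that
\begin{equation}\label{theta}
M_x(u)\ge\mu(x)\ \Longrightarrow\ \max u\le\Theta(u(x)).
\end{equation}

Fix $x_0\in U$ and $\tau\in\R$, and consider the closed set
\[\{u:\ u(x_0)=\tau,\ M_x(u)\le\mu(x)\ \text{for all }x\ne x_0\}.\]
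It is nonempty, as one sees by taking $u(x)$ very negative for $x\ne x_0$. It is bounded above, by \eqref{theta} at $x_0$. So $\sum_xu(x)$ has a maximiser $u^\tau$ on it. If $M_x(u^\tau)<\mu(x)$ for some $x\ne x_0$, we could increase $u^\tau(x)$. Therefore $M(u^\tau)=\mu$.

This equation has only one solution with value $\tau$ at $x_0$. Indeed, if $u,u'$ were two and $C=\{u>u'\}\ne\emptyset$, then $\sum_CM_x(u)>\sum_CM_x(u')$, since $C\ne U$. By \eqref{theta}, $\Theta^{-1}(\tau)\le u^\tau\le\Theta(\tau)$. It follows that $u^\tau$ is continuous in $\tau$, and that we can choose $\tau$ with $\int\tanh u^\tau d\mu=m$.

With this choice, $u^\tau$ is bounded independently of $\varepsilon$, again by \eqref{theta}. Along a sequence $\varepsilon\to0$, the functions and their plans converge to some $u$ and $\pi\in\Pi(\mu,\nu)$. Here $\pi(x,y)=0$ unless $x$ maximises $\varphi^*(\cdot,y,u(\cdot))$. So $u$ and $v(y)=-\max_x\varphi^*(x,y,u(x))$ form the required solution.
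\end{proof}

\section{Generalised solutions}\label{s3}

In this section we recover solutions from an arbitrary maximiser. The difficulty is that a coupling of $\alpha$ and $\beta$ might pair one quantile of $\alpha_x$ with a different quantile of $\beta_y$. Mass would then be balanced only on average over $\lambda$.

Let $(\alpha,\beta)\in\cK$ and $\gamma\in\Pi(\alpha,\beta)$. Put $A^-(x,t)=\alpha_x((-\infty,t))$ and $B^-(y,s)=\beta_y((s,\infty))$. On $Z\times(0,1)$, with the probability $\PP=\gamma\otimes d\xi$, define the \emph{ranks}
\[\Lambda=(1-\xi)A^-(x,t)+\xi A(x,t),\qquad\Lambda'=(1-\xi)B^-(y,s)+\xi B(y,s).\]
It matters that the same $\xi$ is used in both.

\begin{lemma}\label{rank}
The laws of $(x,\Lambda)$ and $(y,\Lambda')$ are $\mu\otimes d\lambda$ and $\nu\otimes d\lambda$. Almost surely $t=u_\Lambda(x)$, $s=v_{\Lambda'}(y)$, and
\begin{equation}\label{order}
\phi(x,y,t,s)\ge0\ \Longrightarrow\ \Lambda\ge\Lambda'.
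\end{equation}
\end{lemma}

\begin{proof}
The assertions before \eqref{order} express the usual distributional transform. Fix $x$, let $\lambda$ be uniform on $(0,1)$, and set $t=u_\lambda(x)$, which has law $\alpha_x$. By \eqref{quant}, given $t$, the variable $\lambda$ is uniform on the possibly degenerate interval $[A^-(x,t),A(x,t)]$. So, conditionally on $x$, the pair $(t,\Lambda)$ has the law of $(u_\lambda(x),\lambda)$. The same argument applies to $(s,\Lambda')$ given $y$.

Almost surely $(x,y)$ lies in the set $U_0\times V_0$ of Lemma \ref{full}. If $t\ge-\varphi(x,y,s)$, then \eqref{con} gives $B(y,s)\le A(x,t)$. For $s'>s$ we have $-\varphi(x,y,s')<t$, so \eqref{con} also gives $B(y,s')\le A^-(x,t)$. Letting $s'\downarrow s$ we obtain $B^-(y,s)\le A^-(x,t)$, and \eqref{order} follows.
\end{proof}

\begin{proposition}\label{exact}
Let $(\alpha,\beta)\in\cK$, and let $\gamma\in\Pi(\alpha,\beta)$ be concentrated on $\{\phi\ge0\}$. Then every quantile pair is a generalised solution, and \eqref{dec} holds.
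\end{proposition}

\begin{proof}
By Lemma \ref{rank}, $\Lambda\ge\Lambda'$ almost surely, and both have mean $1/2$. Hence $\Lambda=\Lambda'$. Thus $(t,s)=(u_\Lambda(x),v_\Lambda(y))$, and $\phi=0$ almost surely by \eqref{all}.

Let $\pi_\lambda$ be the conditional law of $(x,y)$ given $\Lambda=\lambda$. The common rank is independent of $x$, and it is also independent of $y$. Therefore $\pi_\lambda\in\Pi(\mu,\nu)$ for a.e. $\lambda$. So $\pi_\lambda$ is an optimal plan of the admissible pair $(u_\lambda,v_\lambda)$ for a.e. $\lambda$, and \eqref{dec} holds.

Given any $\lambda\in(0,1)$, choose such levels $\lambda_k\uparrow\lambda$. By left continuity, $\omega[u_{\lambda_k},v_{\lambda_k}]\to\omega[u_\lambda,v_\lambda]$ weakly, so the lifts $[u_{\lambda_k},v_{\lambda_k},\pi_{\lambda_k}]$ are tight. A limit point is concentrated on $\{\phi=0\}$ and has the marginals $\omega[u_\lambda,v_\lambda]$. Its $(x,y)$-marginal is then an optimal plan of $(u_\lambda,v_\lambda)$.
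\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii), (iii)]
By (i), a maximiser is concentrated on $\{\phi=0\}$. So (ii) follows from Proposition \ref{exact}.

Let $\gamma$ be an extreme maximiser. Splitting the integral \eqref{dec} at $1/2$, write $\gamma=\frac12(\gamma^-+\gamma^+)$. The $\lambda$-quantile pairs of $\gamma^-$ and $\gamma^+$ are those of $\gamma$ at the levels $\lambda/2$ and $(1+\lambda)/2$. By Lemma \ref{full} both measures lie in $\cF$. They are maximisers, and hence equal. By monotonicity, $u_\lambda(x)$ and $v_\lambda(y)$ are then independent of $\lambda$ for a.e. $x$ and $y$. So $\gamma$ is a lift of $(u_{1/2},v_{1/2})$.

Conversely, suppose that a lift of $(u,v)$ is the midpoint of two maximisers. Both are concentrated on $\{t=u(x),\ s=v(y),\ \phi=0\}$, so both are lifts of $(u,v)$. By Lemma \ref{map}(ii) the lift is unique and is induced by $T$. Since a lift determines $(u,v)$, this proves (iii).
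\end{proof}

\begin{remark}
Let $F$ be a bounded Borel function on $Z$. By \eqref{dec}, the supremum of $\int F(x,y,u,v)\,d\pi$ over all generalised solutions and their optimal plans equals
\[\sup\Big\{\int F\,d\gamma:\ \gamma\in\cF,\ \cI(\gamma)=0\Big\}.\]
So optimising an integral criterion among the solutions is again a linear problem.
\end{remark}

\section{Duality}\label{s4}

In this section we prove Theorem \ref{dual}. We use Strassen's theorem in the following form, which is \cite[Theorem 1.27]{V} combined with inner regularity. If $\alpha,\beta$ are probability measures on Polish spaces and $O$ is open in the product, then
\begin{equation}\label{Str}
\min_{\gamma\in\Pi(\alpha,\beta)}\gamma(O)=\sup\{\alpha(C)+\beta(D)-1:\ C,D\text{ compact},\ C\times D\subset O\}.
\end{equation}
Fix $\omega=(\alpha,\beta)\in\cK$. Let $\gamma$ attain this minimum for $O=\{\phi<0\}$, and let $\varepsilon=\gamma(O)$.

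\begin{lemma}\label{formula}
We have $J(\omega)=-2\varepsilon$.
\end{lemma}

\begin{proof}
Let $(u,v)$ be admissible, so that $\phi(x,y,u(x),v(y))\le0$ $\gamma$-a.e. Where also $\phi(x,y,t,s)\ge0$, if one of $t-u(x)$ and $s-v(y)$ is negative, the other is positive. So the sum of their signs is nonnegative there. Elsewhere it is at least $-2$. Integrating, we get $J(\omega)\ge-2\varepsilon$.

Since $\sgn$ is odd, $\int_0^1L(\omega;u_\lambda,v_\lambda)\,d\lambda=0$. Hence $J(\omega)\le0$, and we may assume $\varepsilon>0$. Let $C,D$ be nonempty compact sets with $\phi<0$ on $C\times D$. Translate them slightly upwards in $t$ and $s$, to sets $C',D'$ with $\phi\le0$ on $C'\times D'$. With $\max\emptyset=-\infty$, put
\begin{align*}
u_C(x)&=\max\{t:(x,t)\in C'\},& p(x)&=\min_{(y,s)\in D'}\{-\varphi(x,y,s)\},\\
v_D(y)&=\max\{s:(y,s)\in D'\},& q(y)&=\min_{(x,t)\in C'}\{-\varphi^*(x,y,t)\},
\end{align*}
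and define real Borel functions
\[u=\max\{u_C,\min\{u_{1/2},p\}\},\qquad v=\max\{v_D,\min\{v_{1/2},q\}\}.\]
Each of the pairs $(u_C,v_D)$, $(u_C,q)$ and $(p,v_D)$ satisfies $\phi\le0$ where it is finite, and $(u_{1/2},v_{1/2})$ is admissible. So $(u,v)$ is admissible. Since $u(x)>t$ on $C$ and $v(y)>s$ on $D$,
\[J(\omega)\le L(\omega;u,v)\le(1-2\alpha(C))+(1-2\beta(D)).\]
Now \eqref{Str} gives $J(\omega)\le-2\varepsilon$.
\end{proof}

\begin{lemma}\label{window}
If $0<\lambda<\lambda+h<1$, then
\[E(u_\lambda,v_\lambda)\le\int_U(u_{\lambda+h}-u_\lambda)\,d\mu+\frac{\varepsilon}{h}.\]
\end{lemma}

\begin{proof}
Let $\Lambda,\Lambda'$ be the ranks of $\gamma$. Put $W=(\lambda,\lambda+h]$ and $S=\{\phi\ge0,\ \Lambda\in W,\ \Lambda'\in W\}$. The two ranks have the same law, so by \eqref{order},
\[\PP(\Lambda'\le\lambda<\Lambda)=\PP(\Lambda\le\lambda<\Lambda')\le\PP(\phi<0,\ \Lambda\le\lambda).\]
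Using \eqref{order} once more,
\[h-\PP(S)\le\PP(\phi<0,\ \Lambda\in W)+\PP(\Lambda'\le\lambda<\Lambda)\le\varepsilon.\]
So the $(x,y)$-marginal $\sigma$ of $h^{-1}\PP|_S$ has mass at least $1-\varepsilon/h$. By Lemma \ref{rank}, its marginals are at most $\mu$ and $\nu$. Adding a coupling of the missing marginals, we complete $\sigma$ to an element of $\Pi(\mu,\nu)$.

On $S$ we have $t\le u_{\lambda+h}(x)$ and $s\le v_\lambda(y)$, so $\phi(x,y,u_{\lambda+h},v_\lambda)\ge0$. Together with \eqref{all}, this gives
\[0\le-\phi(x,y,u_\lambda,v_\lambda)\le u_{\lambda+h}-u_\lambda\qquad\sigma\text{-a.e.}\]
The added mass contributes at most $\varepsilon/h$ to the integral defining $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
Formula \eqref{gap} is Lemma \ref{formula}. It shows that $J\le0$, and that $J(\omega[u,v])=0$ for every generalised solution. So $\max J=0$. If $J(\omega)=0$, Proposition \ref{exact} applies to $\gamma$. Conversely, if all quantile pairs are solutions, then for admissible $(u,v)$,
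\[L(\omega;u,v)=\int_0^1L(\omega[u_\lambda,v_\lambda];u,v)\,d\lambda\ge0.\]

We turn to \eqref{root}, where we may assume $\varepsilon>0$. The integrand is left continuous, hence measurable. Indeed, if $\lambda_k\uparrow\lambda$, then by Egorov's theorem the quantiles converge uniformly and boundedly on compact subsets of $U,V$ of measure arbitrarily close to $1$. Next, $\int_0^{1-h}(u_{\lambda+h}-u_\lambda)\,d\lambda\le hR$ a.e., and $E\le1$. So Lemma \ref{window} gives
\[\int_0^1E(u_\lambda,v_\lambda)\,d\lambda\le(1+R)h+\varepsilon/h.\]
The choice $h=\sqrt{\varepsilon/(1+R)}$ proves \eqref{root}.

To see that the exponent is optimal, let $U=V=\{1,\dots,N\}$, $N\ge2$, with uniform measures. For $1\le k\le N$ put $a_i(k)=k/N+\mathbf 1_{\{k>i\}}$, and
\[e_{ii}(k)=\mathbf 1_{\{k=i\}},\qquad e_{i,i-1}(k)=0,\qquad e_{ij}(k)=1\ \text{ for }j\ne i,i-1.\]
Each $a_i+e_{ij}$ is strictly increasing in $k$. So $\varphi(i,j,-k)=-a_i(k)-e_{ij}(k)$ extends to a function satisfying ($H_0$). Let $\alpha_i$ be uniform on $\{a_i(k)\}_k\subset[0,2]$, and $\beta_j$ uniform on $\{-1,\dots,-N\}$. For $(k-1)/N<\lambda\le k/N$ we have $\phi(i,j,u_\lambda,v_\lambda)=-e_{ij}(k)$, so $\omega\in\cK$. Every coupling gives mass at least $1/N$ to $\{i\le k\le j\}$, where $e_{ij}(k)=1$. Hence $E(u_\lambda,v_\lambda)\ge1/N$ for all $\lambda$.

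Label the atoms $(i,a_i(k))$ of $\alpha$ by $(i,k)$, and the atoms $(j,-l)$ of $\beta$ by $(j,l)$. Match them bijectively by
\begin{gather*}
(i,k)\mapsto(i,k)\ \ (k\ne i,i+1),\qquad(i,i+1)\mapsto(i,i)\ \ (i<N),\\
(i,i)\mapsto(i-1,i)\ \ (i>1),\qquad(1,1)\mapsto(N,N).
\end{gather*}
Then $\phi=a_i(k)-a_i(l)-e_{ij}(l)\ge0$ on all pairs but the last. So $|J(\omega)|\le2/N^2$ by \eqref{gap}. Letting $N\to\infty$ excludes any exponent larger than $1/2$.
\end{proof}

\section{Examples and applications}\label{s5}

\subsection{Optimal transportation}\label{ss51}
Let $U,V$ be compact and $\varphi=s-c(x,y)$. If $t,s$ are $\gamma$-integrable, then
\[\cI(\gamma)=\int_0^1\Big(\int_Uu_\lambda\,d\mu+\int_Vv_\lambda\,d\nu\Big)d\lambda-\int c\,d\gamma.\]
Thus $\cI$ splits into Kantorovich's dual and primal functionals, and $\max\cI=0$ expresses his duality theorem. We now determine when a cost on $U\times V$ suffices.

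\begin{theorem}\label{rigid}
Let $U,V\subset\R^n$, $n\ge2$, be bounded connected open sets, and let ($H_0$) hold on $\overline U\times\overline V\times\R$. Suppose that in $U\times V\times\R$ the function $\varphi$ is $C^2$, $\varphi_s>0$, and the injectivity in ($H_1$) holds. Then the following are equivalent.
\begin{itemize}
\item[(a)] For any positive probability densities $f,g$ on $U,V$, all generalised solutions have the same optimal mapping.
\item[(b)] There is $c\in C(\overline U\times\overline V)$ such that, for all such $f,g$, the optimal plans of generalised solutions are exactly the minimisers of $\int c\,d\pi$ in $\Pi(f\,dx,g\,dy)$.
\item[(c)] On $\overline U\times\overline V\times\R^2$, $\phi$ has the sign of $a(x,t)+b(y,s)-c(x,y)$, for some continuous $a,b,c$ with $a,b$ strictly increasing in $t,s$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (c). Take any generalised solution, represented on $\overline U,\overline V$ as in Lemma \ref{map}(i). Then $a(x,u)+b(y,v)\le c$, with equality exactly where $\phi(x,y,u,v)=0$, and some coupling is concentrated there. So the minimisers of $\int c\,d\pi$ are the optimal plans of $(u,v)$. This proves (b).

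Under (b), the average of two optimal plans is an optimal plan. It is induced by a mapping, by Lemma \ref{map}(ii), so the two plans coincide. This proves (a).

Now assume (a). Fix $y_0\in V$ and define $G(x,y,s)$ by $\varphi(x,y_0,G)=\varphi(x,y,s)$. Then $G$ satisfies ($H_0$) on the closures and $G(x,y_0,s)=s$. In the interior $G\in C^2$ and $G_s>0$, so $G_x=P(x,y,G)$ for a $C^1$ function $P$. For fixed $x$, $(G_x,G)$ determines $(\varphi_x,\varphi)$. Hence $P(x,\cdot,\tau)$ is injective, and it vanishes at $y_0$.

\emph{We claim that for $x_*\in U$ and $y\ne y'$, the line spanned by $P(x_*,y,\tau)-P(x_*,y',\tau)$ is independent of $\tau$.}

Let $\nu_0=\frac12(\delta_y+\delta_{y'})$. For $s,s'\in\R$ put
\[d=G(\cdot,y,s)-G(\cdot,y',s'),\qquad u=-\max\{\varphi(\cdot,y,s),\varphi(\cdot,y',s')\}.\]
The set $\{d=0\}$ is Lebesgue null, because $Dd\ne0$ on it. So for $\mu=f\,dx$, the generalised solutions for $(\mu,\nu_0)$ are given by these $u$, with $v(y)=s$, $v(y')=s'$ and $\mu(d>0)=1/2$. The optimal mapping sends $\{d>0\}$ to $y$ and $\{d<0\}$ to $y'$.

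This mapping is determined by $m=\int\tanh u\,d\mu$. Indeed, from one solution to another with the same $m$, the numbers $s,s'$ cannot both strictly increase or both strictly decrease. So the two sets $\{d>0\}$ are nested, and they have equal measure.

Suppose the claim fails for $\tau_1,\tau_2$. Choose $s_i,s_i'$ with $G(x_*,y,s_i)=G(x_*,y',s_i')=\tau_i$. The corresponding $d_1,d_2$ vanish at $x_*$ and have independent gradients there. So the four open sets $\{\pm d_1>0,\ \pm d_2>0\}$ are nonempty, and we can choose $f>0$ giving each of them mass $1/4$. We obtain two solutions for $(\mu,\nu_0)$, with values $m_1,m_2$ and plans $\pi_1\ne\pi_2$.

Take positive densities with $g_k\,dy\to\nu_0$ weakly. By Theorem \ref{main}(i) there are solutions for $(f,g_k)$ with the values $m_1$ and $m_2$. By (a) they have a common plan $\pi^k$. By Lemma \ref{cpt}, a subsequence of $\pi^k$ tends to $\pi_1$, and a further subsequence tends to $\pi_2$. This contradiction proves the claim.

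Put $q(x,y)=P(x,y,0)$, and fix $x,\tau$. By the claim with $y'=y_0$, we have $P(x,y,\tau)=\kappa_yq(x,y)$ with $\kappa_y\ne0$, for $y\ne y_0$. If $q(x,y)$ and $q(x,y')$ are independent, the claim forces $\kappa_y=\kappa_{y'}$. Since $n\ge2$, the continuous injection $q(x,\cdot)$ does not map $V$ into a line. So all $\kappa_y$ coincide, and
\[P(x,y,\tau)=\kappa(x,\tau)q(x,y).\]
Here $\kappa$ is $C^1$, never vanishes, and equals $1$ at $\tau=0$. In particular $\kappa>0$.

Differentiating $G_{x_i}=\kappa(x,G)q_i$ in $x_j$, we find that $\kappa_{x_j}q_i+\kappa\,\partial_{x_j}q_i$ is symmetric in $i,j$ at every $(x,y,\tau)$. Taking $\tau=0$ shows that $\partial_{x_j}q_i$ is symmetric. So $\kappa_x$ is parallel to $q(x,y)$ for every $y$, and hence vanishes. As $U$ is connected, $\kappa=\kappa(\tau)$.

Let $\ell$ be a primitive of $1/\kappa$. Then $D_x[\ell(G(x,y,s))]=q(x,y)$ is independent of $s$. Therefore $\ell(G)=b(y,s)-c(x,y)$, where $c=-\ell(G(x,y,0))$, and this identity extends to the closures. Finally, $\phi=t+\varphi(x,y_0,G)$ has the sign of $G+\varphi^*(x,y_0,t)$. So (c) holds with $a(x,t)=-\ell(-\varphi^*(x,y_0,t))$.
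\end{proof}

\subsection{The functional $I$}\label{ss52}
Let $U=V=(0,1)$, $f=g=1$ and $\varphi(x,y,s)=h(s+xy)$, where $h$ is smooth and $h'\ge1$. Then $\varphi_s\ge1$, $(\varphi_x,\varphi)$ determines $(y,s)$, and $\varphi_y/\varphi_s=x$. So the hypotheses of \cite[Theorem 1.1]{L} hold.

The dual pairs are $u=-h(w)$, $v(y)=\inf_x(w(x)-xy)$, where $w$ is convex on $[0,1]$ and $0\le w'\le1$. Moreover $T=w'$, and $T^{-1}y$ minimises $w(x)-xy$ on $[0,1]$. Thus $|\{y:T^{-1}y>x\}|=1-w'(x)$ a.e. With $H=h\circ w$, \eqref{Liu} becomes
\begin{align*}
I(u,v)&=\int_0^1H(T^{-1}y)\,dy-\int_0^1H(x)\,dx\\
&=\int_0^1H'(x)\big[(1-w'(x))-(1-x)\big]dx=\int_0^1h'(w)\,w'\,(x-w')\,dx.
\end{align*}
Note that $w'(x-w')\le x^2/4$, with equality only if $w'=x/2$.

If $h(r)=r$, the maximum of $I$ is $1/12$. It is attained only when $Tx=x/2$, which is not measure preserving. The solution $Tx=x$ has $I=0$.

If $h'=2+\tanh$, then $I\le\int_0^1h'(w)x^2/4\,dx<1/4$ for every dual pair. On the other hand, $I\to1/4$ along $w=x^2/4+k$ as $k\to\infty$. So $I$ has no maximiser.

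Requiring $T$ to be a homeomorphism of $[0,1]$ changes neither supremum, since increasing homeomorphisms approximate $x/2$ in $L^1$. The first variation in \cite[Lemma 2.1]{L} omits the dependence of $T^{-1}$ on $(u,v)$. In \eqref{LP} the coupling is part of the unknown, and its marginals are prescribed.

\subsection{Near field reflector with point source}
Light leaves the origin in the directions of a compact set $\Omega\subset\mathbb S^n$ with distribution $\mu$. It is to illuminate a compact set $\Omega^*\subset\R^{n+1}$ with distribution $\nu$. Assume $X\cdot Y<|Y|$ on $\Omega\times\Omega^*$. The ellipsoid of revolution with foci $0,Y$ and major axis $|Y|+\sigma$ has radial function
\[\rho(X,Y,\sigma)=\frac{\sigma(\sigma+2|Y|)}{2(\sigma+|Y|-X\cdot Y)},\qquad\sigma>0.\]
We represent reflectors by supporting ellipsoids, as in \cite{KO,KW}. Thus a \emph{weak reflector} is a radial graph $r(X)=\min_Y\rho(X,Y,\sigma(Y))$, with $\sigma$ positive and continuous, such that some $\pi\in\Pi(\mu,\nu)$ is concentrated on the pairs $(X,Y)$ attaining the minimum.

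\begin{corollary}
Under these assumptions, let $\varphi(X,Y,s)=-\log\rho(X,Y,e^{-s})$. Up to $\mu$-null sets, the weak reflectors are exactly the functions $e^{u_{1/2}}$, where $u_{1/2}$ is the conditional median of a maximiser of the linear problem \eqref{LP}.
\end{corollary}

\begin{proof}
With $d=|Y|-X\cdot Y>0$, we have $2(\sigma+d)^2\rho_\sigma=\sigma^2+2\sigma d+2|Y|d>0$. Also $\rho\to0$ as $\sigma\to0$, and $\rho\to\infty$ as $\sigma\to\infty$. So ($H_0$) holds.

A weak reflector gives the generalised solution $(\log r,-\log\sigma)$, whose lifts are maximisers. Conversely, the median pair of a maximiser is a generalised solution by Theorem \ref{main}(ii). Its representative from Lemma \ref{map}(i) is a weak reflector.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B} Y. Brenier, $L^2$ formulation of multidimensional scalar conservation laws, \emph{Arch. Ration. Mech. Anal.} 193 (2009), 1--19.

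\bibitem{GJ} A. Galichon and A. Jacquet, The matching problem with linear transfers is equivalent to a hide-and-seek game, preprint, 2024.

\bibitem{GKW} A. Galichon, S. D. Kominers and S. Weber, Costly concessions: an empirical framework for matching with imperfectly transferable utility, \emph{J. Polit. Econ.} 127 (2019), 2875--2925.

\bibitem{GMT} A. Gallou\"et, Q. M\'erigot and B. Thibert, A damped Newton algorithm for generated Jacobian equations, arXiv:2101.08080.

\bibitem{G} P. G\"ardenfors, Match making: assignments based on bilateral preferences, \emph{Behavioral Sci.} 20 (1975), 166--173.

\bibitem{GlO} T. Glimm and V. Oliker, Optical design of single reflector systems and the Monge--Kantorovich mass transfer problem, \emph{J. Math. Sci.} 117 (2003), 4096--4108.

\bibitem{GO} T. Graf and V. Oliker, An optimal mass transport approach to the near-field reflector problem in optical design, \emph{Inverse Problems} 28 (2012), 025001.

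\bibitem{GrK} M. Greinecker and C. Kah, Pairwise stable matching in large economies, \emph{Econometrica} 89 (2021), 2929--2974.

\bibitem{GK} N. Guillen and J. Kitagawa, Pointwise estimates and regularity in geometric optics and other generated Jacobian equations, \emph{Comm. Pure Appl. Math.} 70 (2017), 1146--1220.

\bibitem{KW} A. Karakhanyan and X.-J. Wang, On the reflector shape design, \emph{J. Differential Geom.} 84 (2010), 561--610.

\bibitem{KO} S. Kochengin and V. Oliker, Determination of reflector surfaces from near-field scattering data, \emph{Inverse Problems} 13 (1997), 363--373.

\bibitem{L} J. Liu, A class of nonlinear optimisation and applications, arXiv:1203.2351 (2012), revised version of 2019.

\bibitem{M} A. A. Mingazov, When is an optical design problem a mass transfer problem?, arXiv:2611.09219.

\bibitem{NS} G. N\"oldeke and L. Samuelson, The implementation duality, \emph{Econometrica} 86 (2018), 1283--1324.

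\bibitem{RRV} A. E. Roth, U. G. Rothblum and J. H. Vande Vate, Stable matchings, optimal assignments, and linear programming, \emph{Math. Oper. Res.} 18 (1993), 803--828.

\bibitem{R} U. G. Rothblum, Characterization of stable matchings as extreme points of a polytope, \emph{Math. Programming} 54 (1992), 57--67.

\bibitem{TS} C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, \emph{Math. Oper. Res.} 23 (1998), 874--891.

\bibitem{T} N. S. Trudinger, On the local theory of prescribed Jacobian equations, \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1663--1681.

\bibitem{VV} J. H. Vande Vate, Linear programming brings marital bliss, \emph{Oper. Res. Lett.} 8 (1989), 147--153.

\bibitem{V} C. Villani, \emph{Topics in optimal transportation}, Grad. Stud. Math. 58, Amer. Math. Soc., 2003.

\bibitem{W} X.-J. Wang, On the design of a reflector antenna II, \emph{Calc. Var. Partial Differential Equations} 20 (2004), 329--341.

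\end{thebibliography}

\end{document}
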